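# Asymptotically sharp convexity thresholds for linear joint chance constraints with Weibull-tailed elliptical rows and a decision-dependent Gumbel–Hougaard copula

Claude

*Autonomous unpublished manuscript*

**MSC:** 90C15, 90C25

**Keywords:** Joint chance constraints, Decision-dependent copulas, Elliptical distributions, Eventual convexity, Semiconvex functions

## Abstract

In this paper, we determine asymptotically the level at which a joint chance constraint with $K$ elliptical rows becomes convex. The rows have Weibull-type tails of index at least one (e.g., normal or Laplace) and positive right-hand sides. They are coupled by a Gumbel–Hougaard copula whose parameter $1/\kappa(x)$ is an arbitrary bounded function of the decision. We introduce an index $\Gamma\in[0,\infty]$ and show that, above a level independent of $K$ and $\Gamma$, the feasibility set is convex when $-\log p\le K^{1-(1+\delta)\Gamma}$. For scale-invariant $\kappa$ and no deterministic constraint, the constant $\Gamma$ is optimal for identical rows, and eventual convexity of any instance is equivalent to local semiconvexity of $\kappa$. Below the threshold, we bound the loss of reliability on the convex hull, with a matching lower bound for identical rows in the same setting.

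## 1. Introduction

We are concerned with the problem

$$
\min\ c^\top x\quad\text{subject to}\quad \mathbb P\{Vx\le D\}\ge p,\quad x\in Q, \tag{1}
$$

where $Q\subset\mathbb R^n$ is convex, $D\in\mathbb R^K$, $p\in(0,1)$, and $V=[v_1,\dots,v_K]^\top$ has elliptically distributed rows. Throughout, $n,K\ge2$ and $J=\{1,\dots,K\}$. The feasibility set is written $S(p)$. It is called *eventually convex* if it is convex for all $p$ close to one. To certify that a local solution of (1) is global, one also needs to know at which level convexity begins.

Kataoka [1] settled the case of one normal row, and Prékopa [2] treated jointly quasi-concave constraints under log-concave laws. Henrion and Strugarek [3] proved eventual convexity for independent normal rows. Copulas were used for separable constraints by Henrion and Strugarek [4] and van Ackooij [5], and for elliptical rows by Cheng et al. [6]. In these works the copula does not vary with $x$. Van Ackooij and Malick [7] and Laguel et al. [8] developed general sufficient conditions, and the latter point out the gap between guaranteed and observed convexity. Minoux and Zorgati [9] studied the concavity of a single normal probability function, and Zhang and Lisser [10] considered separable constraints with skewed laws.

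The closest works are [11] and [12]. Nguyen et al. [11] allow a Gumbel–Hougaard copula with parameter $1/\kappa(x)$. Their main theorem gives convexity of $S(p)$ under the condition

$$
\nabla^2\kappa\succeq\omega\,\nabla\kappa\nabla\kappa^\top, \tag{2}
$$

where $\omega>0$ depends on $p$ and on the data, and $Q$ is bounded and avoids the origin. Zhang and Lisser [12] admit the origin and unbounded parameters, and optimize the marginal thresholds. Both papers use the joint convexity of $(x,y)\mapsto p^{y^{\kappa(x)}}$. For $p\ge e^{-1}$ this forces $\kappa$ to be convex, since $k\mapsto p^{y^k}$ is increasing and concave.

We assume no convexity, smoothness or continuity of $\kappa$. Our results are expressed through one number $\Gamma$. For normal rows with covariance matrices $\Sigma_i$, it is the least constant for which all the functions

$$
x\mapsto(\Gamma-1+\kappa(x))\,x^\top\Sigma_ix
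$$

are convex. Under Assumptions 1 and 2 below (Weibull-type tails, $D>0$, and $\kappa$ bounded away from zero), our contributions are the following.

- Compared with the sufficient conditions of [11,12], we locate the threshold. Above a level $p_0$ independent of $K$ and $\Gamma$, the set $S(p)$ is convex if $-\log p\le K^{1-(1+\delta)\Gamma}$. For identical rows, scale-invariant $\kappa$ and $Q=\mathbb R^n$, it is not convex if $-\log p>K^{1-\Gamma/(1+\delta)}$ (Theorem 1).
- We give a necessary and sufficient condition for each individual instance. If $\kappa$ is scale invariant and $Q=\mathbb R^n$, eventual convexity is equivalent to local semiconvexity of $\kappa$. It is also equivalent to convexity at a single level above an explicit bound (Theorem 2).
- For levels between $p_0$ and the threshold, and for rough $\kappa$, we estimate the reliability lost on the convex hull of $S(p)$. The estimate is two-sided in the identical-row setting of Theorem 1, and yields the optimal rate for scale-invariant Hölder parameters (Theorem 3 and Corollary 2).

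Unlike [11,12], we do not compute the base level $p_0$, and we exclude polynomial tails. For such tails the equivalence in Theorem 2 is false (Example 3).

Section 2 reformulates the constraint and studies a single row. Section 3 introduces $\Gamma$. Section 4 contains the main results, examples and a comparison with (2). Section 5 concludes.

## 2. Basic concepts and preliminary results

**Definition 1.** A random vector $v$ is elliptical with location $\mu$ and positive definite scale matrix $\Sigma$ if the law of $\Sigma^{-1/2}(v-\mu)$ is invariant under orthogonal maps.

The law of $(v-\mu)^\top x/\sqrt{x^\top\Sigma x}$ is then symmetric and does not depend on $x\neq0$ [13].

**Definition 2.** Let $F$ be a symmetric distribution function with a density that is positive and $C^1$ on $(0,\infty)$. Put

$$
L(t)=-\log(-\log F(t)),\qquad \eta(t)=tL'(t).
$$

We say that $F$ is of *Weibull type with index $d\ge1$* if $t\eta'(t)/\eta(t)\to d$ as $t\to\infty$.

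By l'Hôpital's rule, such an $F$ satisfies

$$
\eta(t)/L(t)\to d,\qquad t\eta'(t)/L(t)\to d^2. \tag{3}
$$

**Lemma 1.** *If the density of $F$ is proportional to $|t|^be^{-q|t|^d}$, with $b>-1$, $q>0$ and $d\ge1$, then $F$ is of Weibull type with index $d$.*

**Proof.** See Appendix A. □

**Table 1.** Some distributions of Weibull type.

| Distribution | Density for $t>0$, up to a constant | Index $d$ |
|---|---|---|
| Normal | $e^{-t^2/2}$ | $2$ |
| Laplace | $e^{-t}$ | $1$ |
| Kotz type, $s\ge1/2$ | $t^{2(N-1)}e^{-qt^{2s}}$ | $2s$ |

**Definition 3.** A *lower support* of a function $\varphi$ at $x$ is a $C^2$ function, defined near $x$, which is at most $\varphi$ and equals $\varphi$ at $x$. The function $\varphi$ is *locally semiconvex* if near each point $\varphi+M\|\cdot\|^2$ is convex for some $M$. It is *scale invariant* if $\varphi(tx)=\varphi(x)$ for all $t>0$.

Lower supports are a standard tool for semiconvex functions [14]. We use the following classical test.

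**Proposition 1.** *Let $\varphi$ be continuous on an open convex set $O\subset\mathbb R^n$. Suppose that at every $x\in O\setminus\{0\}$ it has a lower support whose Hessian at $x$ is positive semidefinite. Then $\varphi$ is convex.*

**Proof.** Parametrize a segment avoiding the origin by $t\in[0,1]$. If $\varphi$ exceeded its chord, then $\varphi-\text{chord}+\epsilon t^2$ would have an interior maximum for small $\epsilon>0$. Every lower support at that point would have second derivative at most $-2\epsilon$ along the segment, a contradiction. The remaining segments follow by continuity, since $n\ge2$. □

### 2.1. Reformulation of the chance constraint

Let $v_i$ have location $\mu_i$ and scale matrix $\Sigma_i$, and put $m_i=\|\Sigma_i^{-1/2}\mu_i\|$. For $x\ne0$, let

$$
\sigma_i(x)=\sqrt{x^\top\Sigma_ix},\qquad \xi_i(x)=\frac{(v_i-\mu_i)^\top x}{\sigma_i(x)},\qquad g_i(x)=\frac{D_i-\mu_i^\top x}{\sigma_i(x)}.
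$$

Let $F_i$ be the distribution function of $\xi_i(x)$.

**Assumption 1.** The copula of $(\xi_i(x))_{i\in J}$ is the Gumbel–Hougaard copula with generator $(-\log t)^{1/\kappa(x)}$. Here $\kappa:\mathbb R^n\setminus\{0\}\to[c_{\rm l},1]$ is an arbitrary function and $c_{\rm l}>0$.

**Assumption 2.** For every $i\in J$:

(i) $F_i$ belongs to a fixed finite family $\mathcal F$ of distribution functions of Weibull type. We write $d_i,L_i,\eta_i$ for the objects of Definition 2.

(ii) $D_i>0$, $m_i\le m$, and the condition number of $\Sigma_i$ is at most $\chi$.

Both assumptions are in force from now on. The condition $D_i>0$ costs nothing at high levels: if $D_i\le0$, then $g_i\le m_i$, and no $x\neq0$ is feasible for $p>F_i(m_i)$.

The probability in (1) equals $e^{-R_\kappa(x)}$, where $R_\kappa(0)=0$ and

$$
R_\kappa(x)=\Big(\sum_{i\in J}\big[-\log F_i(g_i(x))\big]^{1/\kappa(x)}\Big)^{\kappa(x)}. \tag{4}
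$$

Thus $S(p)=S_\kappa(p)=\{x\in Q: R_\kappa(x)\le-\log p\}$.

**Remark 1.** Formula (4) is the model of [11,12], and we allow the coupling of the rows to depend on the decision. For each $x$ a suitable coupling exists: draw $\xi(x)$ first, and then draw each $v_i$ conditionally on $\xi_i(x)$. We do not assert that one law of $V$ serves all $x$. Since $\xi(tx)=\xi(x)$ for $t>0$, the function $\kappa$ is scale invariant whenever the coupling depends only on the direction of $x$.

For $p>1/2$, put

$$
a=-\log(-\log p),\qquad \Lambda=\log K,\qquad \ell=1+a/\Lambda,
$$

so that $-\log p=K^{1-\ell}$. The convex set

$$
X=\{x:\ \mu_i^\top x+F_i^{-1}(p)\sigma_i(x)\le D_i,\ i\in J\}
$$

contains $S(p)$. On $X\setminus\{0\}$, define

$$
s_i=L_i(g_i)\ge a,\qquad T_i=\frac{s_i-a}{\kappa}\ge0,\qquad G=\sum_{i\in J}e^{-T_i}, \tag{5}
$$

and set $G(0)=0$. Then $S(p)=\{x\in X\cap Q:G(x)\le1\}$. This is the generator reformulation of [6,11] on a logarithmic scale.

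Unless stated otherwise, constants $C$ and the constants in $O(\cdot)$ depend only on $(c_{\rm l},\mathcal F,m,\chi)$. The symbol $o(1)$ denotes a quantity that tends to zero as $p\to1$, at a rate depending only on these four objects.

### 2.2. Derivatives of $s_i$

Fix $x\ne0$ and $h$ with $\|h\|=\|x\|$. For functions of the decision, primes denote derivatives at $t=0$ along $x+th$. Put

$$
\alpha_i=\frac{x^\top\Sigma_ih}{\sigma_i(x)^2},\qquad \tau_i=\frac{\sigma_i(h-\alpha_ix)}{\sigma_i(x)},\qquad B_i=d_i\big(\tau_i^2+(d_i-1)\alpha_i^2\big).
$$

Then $\alpha_i^2+\tau_i^2=\sigma_i(h)^2/\sigma_i(x)^2\in[1/\chi,\chi]$, and

$$
(\log\sigma_i)'=\alpha_i,\qquad(\log\sigma_i)''=\tau_i^2-\alpha_i^2,\qquad(\sigma_i^{d_i})''=B_i\sigma_i^{d_i}. \tag{6}
$$

The next lemma says that $\sigma_i^{d_i}s_i$ is almost constant to second order.

**Lemma 2.** *For $x\in X\setminus\{0\}$,*

$$
s_i'+d_i\alpha_is_i=o(1)s_i,\qquad s_i''+2d_i\alpha_is_i'+B_is_i=o(1)s_i.
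$$

**Proof.** Drop the index $i$. We have $g\ge F^{-1}(p)\to\infty$. Hence $z=-\mu^\top h/(D-\mu^\top x)$ satisfies $|z|\le m\sqrt\chi/g=o(1)$. For $u=\log g$, (6) gives $u'=z-\alpha$ and $u''=\alpha^2-\tau^2-z^2$. By (3),

$$
s'=\eta(g)u'=(-d\alpha+o(1))s,
$$

$$
s''=\eta(g)u''+g\eta'(g)u'^2=\big(d\alpha^2-d\tau^2+d^2\alpha^2+o(1)\big)s.
$$

The last factor equals $2d^2\alpha^2-B+o(1)$, which proves both relations. □

## 3. The curvature index of $\kappa$

**Definition 4.** The *curvature index* $\Gamma=\Gamma(\kappa)$ is the infimum of the numbers $r$ for which all the functions

$$
x\mapsto(r-1+\kappa(x))\,\sigma_i(x)^{d_i},\qquad i\in J, \tag{7}
$$

extended by zero at the origin, are convex on $\mathbb R^n$. If there is no such $r$, then $\Gamma=\infty$.

Since $\sigma_i^{d_i}$ is convex, the admissible values of $r$, if any, form a closed half-line. Convexity at the points $-x,0,x$ gives $\Gamma\ge0$. The quantity $1-\kappa(x)$ subtracted from $r$ in (7) is Kendall's tau of the copula [15].

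The next lemma provides one lower support that serves all rows at once. Its slope is of order $\sqrt\Gamma$ only.

**Lemma 3.** *Let $\Gamma<\infty$ and $\gamma=\Gamma-1$. Then $\kappa$ is continuous, and for every $x\neq0$ there is $\zeta\in\mathbb R^n$ with the following properties.*

(i) *$\|x\|\,\|\zeta\|\le C\sqrt{1+\Gamma}$. If some $d_i$ equals $1$, then $\zeta^\top x\ge0$.*

(ii) *For each $h$ with $\|h\|=\|x\|$, the function $t\mapsto\kappa(x+th)$ has a lower support $k$ at $0$ such that $k'(0)=\zeta^\top h$ and*

$$
k''(0)+2d_i\alpha_ik'(0)+\kappa(x)B_i\ge-\gamma B_i,\qquad i\in J. \tag{8}
$$

**Proof.** See Appendix B. □

**Lemma 4.** *If $\kappa$ is scale invariant and locally semiconvex on $\mathbb R^n\setminus\{0\}$, then $\Gamma<\infty$.*

**Proof.** The function $\kappa$ is continuous. By compactness, at each unit vector $x$ it has a lower support $k$ whose first two derivatives at $x$ are bounded independently of $x$. Replacing $k(y)$ by $k(y/\|y\|)$, we may take $k$ scale invariant. The Hessians of $k\sigma_i^{d_i}$ at $x$ are then uniformly bounded.

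If $d_i>1$, the Hessian of $\sigma_i^{d_i}$ is uniformly positive definite on the unit sphere. If $d_i=1$, the Hessians of $k\sigma_i$ and $\sigma_i$ both annihilate $x$, and the second is uniformly positive definite on $x^\perp$.

In both cases, a sufficiently large $r$, independent of $x$, makes the Hessian of $(r-1+k)\sigma_i^{d_i}$ at $x$ positive semidefinite. Homogeneity and Proposition 1 complete the proof. □

## 4. Convexity threshold of the feasibility set $S(p)$

We say that the rows are *identical* if $F_i,\mu_i,\Sigma_i,D_i$ do not depend on $i$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every $\delta>0$ there is $p_0<1$, depending only on $(\delta,c_{\rm l},\mathcal F,m,\chi)$, such that the following holds for all $p\ge p_0$.*

(i) *If $-\log p\le K^{1-(1+\delta)\Gamma}$, then $S(p)$ is convex.*

(ii) *Suppose that the rows are identical, $\kappa$ is scale invariant and $Q=\mathbb R^n$. If $-\log p>K^{1-\Gamma/(1+\delta)}$, then $S(p)$ is not convex.*

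**Proof of (i).** The hypothesis reads $\ell\ge(1+\delta)\Gamma$. Put $\gamma=\Gamma-1$ and $\delta'=\delta/(1+\delta)$. The inequality $(1+\delta)\Gamma y\le a+y$ holds at $y=0$ and at $y=\Lambda$. Hence

$$
\Gamma y\le a+y,\qquad a-\gamma y\ge\delta'(a+y),\qquad 0\le y\le\Lambda. \tag{9}
$$

*Step 1: a maximum point.* Suppose that $S(p)$ is not convex. The function $G$ is continuous on $X$, by Lemma 3 and because $s_i\to\infty$ at the origin. On some segment with endpoints in $S(p)$, it therefore attains a maximum $G(x)>1$ at an interior point $x\neq0$. Let $h$ be the direction of the segment, with $\|h\|=\|x\|$. All quantities below are evaluated at $x$.

Write $\langle\cdot\rangle$ for the average over $i$ with weights $e^{-T_i}/G$. Since $\langle e^{T}\rangle=K/G\le K$, Jensen's inequality and the bound $y_+\le e^y$ give

$$
\langle T\rangle\le\Lambda,\qquad\langle(T-\Lambda)_+\rangle\le1. \tag{10}
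$$

By (5), we also have

$$
c_{\rm l}(a+\langle T\rangle)\le\langle s\rangle\le a+\langle T\rangle. \tag{11}
$$

Take $k$ from Lemma 3, and let $\tilde T_i(t)=(s_i(x+th)-a)/k(t)$. As $s_i\ge a$ on the segment, $\tilde G=\sum_ie^{-\tilde T_i}$ is a lower support of $G$ along the segment. Thus $\tilde G'=0$ and $\tilde G''\le0$.

Differentiating $k\tilde T_i=s_i-a$ gives

$$
w_i:=\kappa\tilde T_i'=s_i'-T_ik',\qquad \kappa\tilde T_i''=s_i''-T_ik''-2k'w_i/\kappa.
$$

Consequently,

$$
\langle w\rangle=0,\qquad 0\ge\frac{\kappa\tilde G''}{G}=\Big\langle\frac{w^2}{\kappa}+Tk''-s''\Big\rangle. \tag{12}
$$

*Step 2: $B_i\ge1/C$ for all $i$.* For rows with $d_i>1$, this follows from $\alpha_i^2+\tau_i^2\ge1/\chi$. Suppose that some row has index one. Write $h=\beta x+h^\perp$ with $h^\perp\perp x$ and $\|h^\perp\|=\vartheta\|x\|$, so that $\beta^2+\vartheta^2=1$. Then

$$
\alpha_i=\beta+O(\vartheta),\qquad \tau_i^2\ge\vartheta^2/\chi,\qquad k'=\beta\,\zeta^\top x+O(\vartheta\sqrt{1+\Gamma}).
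$$

By (9)–(11), $\sqrt{1+\Gamma}\,\langle T\rangle\le C\langle s\rangle$. Using Lemma 2, the equation $\langle w\rangle=0$ becomes

$$
\beta\big(\langle d\,s\rangle+\langle T\rangle\zeta^\top x\big)=(O(\vartheta)+o(1))\langle s\rangle.
$$

Since all $d_i\ge1$ and $\zeta^\top x\ge0$, we get $|\beta|\le C\vartheta+o(1)$. For $p$ close to one this forces $\vartheta\ge1/C$, and hence $B_i\ge\tau_i^2\ge1/C$.

*Step 3: the second derivative is positive.* Let $b_i$ be the left-hand side of (8). Substitute $s_i'=w_i+T_ik'$ and $s_i=a+\kappa T_i$ in the second relation of Lemma 2. This gives

$$
\frac{w_i^2}{\kappa}+T_ik''-s_i''=\frac{w_i^2}{\kappa}+2d_i\alpha_iw_i+aB_i+b_iT_i+o(1)s_i.
$$

The first two terms on the right have sum at least $-C$, and $C=o(1)s_i$ because $s_i\ge a$. Therefore (12) implies

$$
\langle aB+bT\rangle\le o(1)\,(a+\langle T\rangle). \tag{13}
$$

If $\gamma\le0$, then (8), Step 2 and (9) give

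$$
\langle aB+bT\rangle\ge\langle B(a-\gamma T)\rangle\ge\frac{\delta'}{C}(a+\langle T\rangle).
$$

This contradicts (13) for $p\ge p_0$.

If $\gamma>0$, put $b_i^-=\max(-b_i,0)\le\gamma B_i$ and $b_*=\min_ib_i^-$. The term $k''$ is common to all the $b_i$, so Lemma 3(i) gives $0\le b_i^--b_*\le C\sqrt{1+\Gamma}$. Hence

$$
\begin{aligned}
aB_i+b_iT_i&\ge aB_i-b_i^-\Lambda-b_i^-(T_i-\Lambda)\\
&\ge B_i(a-\gamma\Lambda)-b_*(T_i-\Lambda)-C\sqrt{1+\Gamma}\,(T_i-\Lambda)_+.
\end{aligned}
$$

We average this inequality and use (9), (10) and $\Gamma\le(a+\Lambda)/\log2$. The result is

$$
\langle aB+bT\rangle\ge\frac{\delta'}{C}(a+\Lambda)-C\sqrt{a+\Lambda},
$$

which again contradicts (13) for $p\ge p_0$. □

**Proof of (ii).** We assume that $S(p)$ is convex and show that $\Gamma\le(1+\delta)\ell$. Drop the index $i$. Here $R_\kappa=-K^{\kappa}\log F(g)$, so that

$$
S(p)=\{x:\mu^\top x+j(x)\le D\},\qquad j=\sigma q,\qquad q(x)=L^{-1}(a+\kappa(x)\Lambda), \tag{14}
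$$

with $j(0)=0$. For $p$ close to one we have $q>m$. Then $(\mu^\top x+j(x))/D$ is the gauge of $S(p)$, and so $j$ is convex.

Any two values of $L(q)$ have ratio at most $1/c_{\rm l}$. By (3), the derivative of $\log L$ with respect to $\log t$ is at least $1/2$ for large $t$. Thus any two values of $q$ have ratio at most $c_{\rm l}^{-2}$.

Fix $x\neq0$, and take a linear form $A\le j$ with $A(x)=j(x)$. Then $|A(y)|\le c_{\rm l}^{-2}q(x)\sigma(y)$ for all $y$. For a direction $h$, it follows that

$$
z:=\frac{A(h-\alpha x)}{A(x)}\quad\text{satisfies}\quad|z|\le c_{\rm l}^{-2}\tau. \tag{15}
$$

Consider the continuous function

$$
\varphi=\Lambda\big((1+\delta)\ell-1+\kappa\big)\sigma^d=\big(L(j/\sigma)+\delta(a+\Lambda)\big)\sigma^d.
$$

Replacing $j$ by $A$ gives a lower support $\tilde\varphi$ at $x$. By (6), the function $u=\log(A/\sigma)$ has $u'=z$ and $u''=-\tau^2-2\alpha z-z^2$. Put $\psi=L(q)+\delta(a+\Lambda)$, and evaluate $\eta$ and $\eta'$ at $q=q(x)$. Then

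$$
\begin{aligned}
\tilde\varphi''/\sigma^d&=B\psi+2d\alpha\eta z+\eta u''+q\eta'z^2\\
&=(d\psi-\eta)\big(\tau^2+(d-1)\alpha^2\big)+(d-1)\eta(\alpha+z)^2+(q\eta'-d\eta)z^2.
\end{aligned}
$$

By (3), $d\psi-\eta=(d\delta+o(1))(a+\Lambda)$ and $q\eta'-d\eta=o(1)(a+\Lambda)$. In view of (15), $\tilde\varphi''\ge0$ for $p\ge p_0$. Proposition 1 shows that $\varphi$ is convex, that is, $\Gamma\le(1+\delta)\ell$. □

Now fix $F$, $\Sigma$, $m$ and a scale-invariant $\kappa$. Consider all problems (1) with $K$ rows such that $F_i=F$, $\Sigma_i=\Sigma$, $m_i\le m$ and $D>0$. Let $\varepsilon_K$ be the supremum of the $\varepsilon\le1/2$ such that $S(p)$ is convex for all these problems and all $p>1-\varepsilon$.

**Corollary 1.** *If $\Gamma<1$, then $\inf_K\varepsilon_K>0$. If $1\le\Gamma<\infty$, then*

$$
\lim_{K\to\infty}\frac{\log\varepsilon_K}{\log K}=1-\Gamma.
$$

**Proof.** If $\Gamma<1$, apply Theorem 1(i) with $(1+\delta)\Gamma\le1$. Otherwise, part (i) shows that the lower limit is at least $1-(1+\delta)\Gamma$. The upper limit is at most $0$, which settles the case $\Gamma=1$. If $\Gamma>1+\delta$, apply part (ii) with $-\log p=2K^{1-\Gamma/(1+\delta)}$, noting that $p\ge p_0$ for large $K$. Finally, let $\delta\to0$. □

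Theorem 1(ii) is a worst-case statement. The next result holds for every instance.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\kappa$ be scale invariant, and let $Q=\mathbb R^n$. The following are equivalent.*

(a) *$S(p)$ is convex for at least one $p>\max_iF_i(m_i)$.*

(b) *$\kappa$ is locally semiconvex on $\mathbb R^n\setminus\{0\}$.*

(c) *$\Gamma<\infty$.*

(d) *$S(p)$ is convex for all $p$ close to one.*

**Proof.** Lemma 4 gives (b)⇒(c), Theorem 1(i) gives (c)⇒(d), and (d)⇒(a) is immediate.

Assume (a). For $x\ne0$ and $y,k>0$, define

$$
U_i(x,y)=-\log F_i\Big(\frac{yD_i-\mu_i^\top x}{\sigma_i(x)}\Big),\qquad W(x,y,k)=\Big(\sum_iU_i(x,y)^{1/k}\Big)^k.
$$

Then $R_\kappa(x/y)=W(x,y,\kappa(x))$. As $y$ runs over $(0,\infty)$, this quantity decreases continuously and strictly from a value above $-\log p$ to zero. Let $j(x)$ be the value of $y$ at which it equals $-\log p$. Then $j$ is the gauge of $S(p)$, so it is convex and continuous.

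With $\pi_i=U_i^{1/k}/\sum_lU_l^{1/k}$, we have

$$
\partial_k\log W=-\sum_i\pi_i\log\pi_i>0,
$$

because $K\ge2$ and every $U_i$ is positive.

Fix $x_0\ne0$. At $(x_0,j(x_0))$ the arguments of all the $F_i$ are positive, since $p>1/2$. Hence $W$ is $C^2$ nearby and $\partial_yW<0$. The implicit function theorem provides a $C^2$ function $\Theta$ near $(x_0,j(x_0))$ such that

$$
W(x,y,\Theta(x,y))=-\log p,\qquad\partial_y\Theta>0.
$$

As $W$ is strictly increasing in $k$ on all of $(0,\infty)$, we have $\kappa(x)=\Theta(x,j(x))$ near $x_0$. In particular, $\kappa$ is continuous there.

If $A$ is a linear form supporting $j$ at $x$, then $\Theta(\cdot,A(\cdot))$ is a lower support of $\kappa$ at $x$. Its Hessian at $x$ is bounded uniformly for $x$ near $x_0$. Proposition 1, applied to $\kappa+M\|\cdot\|^2$ with $M$ large, gives (b). □

When $S(p)$ is nonempty, we measure its lack of convexity by

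$$
\Pi(p)=\sup\Big\{\frac{R_\kappa(x)}{-\log p}:\ x\in\operatorname{Conv}(S(p))\Big\}.
$$

Thus $p^{\Pi(p)}$ is the reliability guaranteed on the convex hull. We compare $\Pi$ with the approximation error

$$
\Delta(r)=\inf\Big\{\sup_{x\ne0}\,(\kappa(x)-\hat\kappa(x)):\ c_{\rm l}\le\hat\kappa\le\kappa,\ \Gamma(\hat\kappa)\le r\Big\},
$$

where $\inf\emptyset=\infty$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\delta$ and $p\ge p_0$ be as in Theorem 1. Then*

$$
\Pi(p)\le K^{\Delta(\ell/(1+\delta))}.
$$

*If moreover the rows are identical, $\kappa$ is scale invariant and $Q=\mathbb R^n$, then*

$$
\Pi(p)\ge K^{\Delta((1+\delta)\ell)}.
$$

**Proof.** Let $\hat\kappa$ be admissible for $\Delta(\ell/(1+\delta))$. The comparison of power norms on $\mathbb R^K$ gives

$$
R_{\hat\kappa}\le R_\kappa\le K^{\kappa-\hat\kappa}R_{\hat\kappa}.
$$

The same $p_0$ serves all parameter functions with values in $[c_{\rm l},1]$, so $S_{\hat\kappa}(p)$ is convex by Theorem 1(i). It contains $S_\kappa(p)$, and hence its convex hull. The upper bound follows.

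For the lower bound, let $\hat S$ be the closed convex hull of $S_\kappa(p)$. By (14), the set $S_{c_{\rm l}}(p)$ for the constant parameter $c_{\rm l}$ is compact and convex, and $S_\kappa(p)$ is a neighborhood of the origin. Thus

$$
S_\kappa(p)\subset\hat S\subset S_{c_{\rm l}}(p).
$$

Applying the intermediate value theorem to (14) on each ray, we find a scale-invariant $\hat\kappa$ with $c_{\rm l}\le\hat\kappa\le\kappa$ and $\hat S=S_{\hat\kappa}(p)$. Theorem 1(ii) gives $\Gamma(\hat\kappa)\le(1+\delta)\ell$.

Every ray contains a boundary point $x$ of $\hat S$, and there

$$
R_\kappa(x)=K^{\kappa(x)-\hat\kappa(x)}(-\log p).
$$

For $0<t<1$, the point $tx$ is interior to $\hat S$, so it lies in $\operatorname{Conv}(S_\kappa(p))$. Let $t\to1$ and take the supremum over the rays. □

**Corollary 2.** *Let $\kappa$ be scale invariant and Hölder continuous of order $\lambda\in(0,1]$ on the unit sphere. For fixed data satisfying Assumptions 1 and 2, there is a constant $C'$ such that*

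$$
\Pi(p)\le1+C'\,|\log(1-p)|^{-\lambda/(2-\lambda)}
$$

*for all $p$ close to one. For each $\lambda$, this rate is attained by some instance.*

**Proof.** See Appendix C. □

### 4.1. Examples of the function $\kappa$

**Example 1.** Take $n=2$, normal rows and $\Sigma_i=I$. In polar coordinates $(\rho,\theta)$, let

$$
\kappa=\tfrac12+\tfrac14\cos N\theta,\qquad N\ge2\text{ an integer}.
$$

The function (7) is $\rho^2\psi(\theta)$ with $\psi=r-1+\kappa$. In the polar frame, its Hessian is

$$
\begin{bmatrix}2\psi&\psi'\\ \psi'&2\psi+\psi''\end{bmatrix}.
$$

The determinant is a concave function of $\cos N\theta$, so it suffices to check $\cos N\theta=\pm1$. This gives $\Gamma=(N^2+2)/8$. Table 2 lists the consequences of Corollary 1.

**Table 2.** Critical risk in Example 1.

| $N$ | $\Gamma$ | $\varepsilon_K$ as $K\to\infty$ |
|---|---|---|
| 2 | $3/4$ | bounded away from zero |
| 3 | $11/8$ | $K^{-3/8+o(1)}$ |
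| 4 | $9/4$ | $K^{-5/4+o(1)}$ |
| 6 | $19/4$ | $K^{-15/4+o(1)}$ |

**Example 2.** Take normal rows with $\Sigma_i=\Sigma$, and $Q=\mathbb R^n$. Let $c_{\rm l}\Sigma\preceq A_1,A_2\preceq\Sigma$, with $A_1-A_2$ indefinite, and put $\kappa_l(x)=x^\top A_lx/x^\top\Sigma x$.

For $\kappa=\max(\kappa_1,\kappa_2)$, the function $(\kappa-c_{\rm l})x^\top\Sigma x$ is convex, so $\Gamma\le1-c_{\rm l}$. Hence $S(p)$ is convex above a level independent of $K$.

The function $\kappa=\min(\kappa_1,\kappa_2)$ has a concave kink and is not locally semiconvex. By Theorem 2, $S(p)$ is then nonconvex for every $p>\max_iF_i(m_i)$.

**Example 3.** Assumption 2(i) cannot be dropped. Take $\kappa$ from Example 1, $Q=\mathbb R^2$, and identical Student rows with $\nu$ degrees of freedom and $\Sigma=I$. Formula (14) remains valid, and $L(t)-\nu\log t$ converges as $t\to\infty$. Hence

$$
j(x)/L^{-1}(a)\to\|x\|K^{\kappa(x)/\nu}\qquad\text{as }p\to1.
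$$

Convexity of the limit requires $\psi+\psi''\ge0$ for $\psi=K^{\kappa/\nu}$. This fails at $\theta=0$ when $N^2\log K>4\nu$. In that case $S(p)$ is nonconvex for all $p$ close to one, although $\kappa$ is analytic.

### 4.2. Comparison with condition (2)

Suppose that all $d_i>1$, and that $\kappa$ is defined only on $Q$, takes values in $[c_{\rm l},1]$, and satisfies (2). Put $k(t)=\kappa(x+th)$. Then

$$
k''+2d_i\alpha_ik'\ge-\frac{d_i^2\alpha_i^2}{\omega}\ge-\frac{d_i}{(d_i-1)\omega}B_i.
$$

Thus (8) holds with $\gamma=-c_{\rm l}/2$ once $\omega\ge\max_i2d_i/((d_i-1)c_{\rm l})$.

When $S(p)\neq\emptyset$, Lemma 3 of [11] gives $h_{\rm l}\le\min(h_{\rm u},1/2)$ in the notation of that paper. Its formula (16) then yields $\omega\ge\log2/(2|\log p|)$, so the requirement on $\omega$ is met at high levels.

For $\gamma\le0$ and $d_i>1$, the proof of Theorem 1(i) needs from Lemma 3 only continuity and (8) on $Q$. It therefore recovers Theorem 1 of [11] for these rows at high levels, as part of the regime $\Gamma<1$.

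Condition (2) also excludes all the examples above on any open set. Indeed, a scale-invariant $C^2$ function satisfies $\nabla^2\kappa(x)x=-\nabla\kappa(x)$ and $x^\top\nabla^2\kappa(x)x=0$. If its Hessian is positive semidefinite, then $\nabla\kappa=0$.

## 5. Conclusion

For Weibull-type rows, the index $\Gamma$ controls the convexity of the decision-dependent Gumbel–Hougaard model at high levels. For scale-invariant parameters and $Q=\mathbb R^n$, there are three regimes:

- If $\Gamma<1$, one level guarantees convexity for any number of rows.
- If $1\le\Gamma<\infty$, the worst-case critical risk is $K^{1-\Gamma+o(1)}$ as $K\to\infty$.
- If $\Gamma=\infty$, convexity fails at every high level, and Theorem 3 estimates by how much.

We leave open an explicit value of $p_0$, and the corresponding sharp thresholds for polynomial tails and for other copula families.

## Appendix A. Proof of Lemma 1

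In this appendix, asymptotic notation refers to $t\to\infty$. Let $f$ be the density. Two integrations by parts give

$$
1-F(t)=\frac{tf(t)}{qdt^d}\Big(1+\frac{b+1-d}{qdt^d}+O(t^{-2d})\Big).
$$

Since $-F\log F=(1-F)(1+O(1-F))$, we obtain

$$
\eta=\frac{tf}{-F\log F}=qdt^d-(b+1-d)+o(1).
$$

Logarithmic differentiation of the exact expression for $\eta$ now yields

$$
\frac{t\eta'}{\eta}=1+b-qdt^d-\frac{tf}{F}+\eta\longrightarrow d.\qquad\square
$$

## Appendix B. Proof of Lemma 3

The functions $\varphi_i=(\gamma+\kappa)\sigma_i^{d_i}$ are finite and convex. Hence $\kappa=\varphi_1/\sigma_1^{d_1}-\gamma$ is continuous. A subgradient of $\varphi_1$ at $x$ provides a vector $\zeta$ such that

$$
\kappa(x+y)\ge\kappa(x)+\zeta^\top y+o(\|y\|)\qquad\text{as }y\to0.
$$

Add $\gamma$ and multiply by $\sigma_i(x+y)^{d_i}$. Since $\varphi_i$ is convex, the vector

$$
\sigma_i(x)^{d_i}\zeta+(\gamma+\kappa(x))\nabla(\sigma_i^{d_i})(x)
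$$

is a subgradient of $\varphi_i$ at $x$, for every $i$. Let $A_i\le\varphi_i$ be the corresponding affine function.

For (ii), put

$$
k_i(t)=\frac{A_i(x+th)}{\sigma_i(x+th)^{d_i}}-\gamma.
$$

Each $k_i$ is a lower support with $k_i'(0)=\zeta^\top h$. Since $(\gamma+k_i)\sigma_i^{d_i}$ is affine in $t$, (6) gives

$$
k_i''(0)+2d_i\alpha_i\zeta^\top h+(\gamma+\kappa(x))B_i=0.
$$

The function $k_i$ with the largest second derivative at $0$ therefore satisfies (8) for all rows.

For (i), use $A_1\le\varphi_1\le\Gamma\sigma_1^{d_1}$ and Taylor's formula. For $|t|\le1/2$,

$$
(\gamma+\kappa(x))(1+d_1\alpha_1t)+t\,\zeta^\top h\le\Gamma(1+d_1\alpha_1t+Ct^2).
$$

As $\Gamma-\gamma-\kappa(x)\in[0,1]$, this gives $t\,\zeta^\top h\le C+C\Gamma t^2$. Taking $t=\pm\frac12(1+\Gamma)^{-1/2}$ proves the bound on $\zeta$.

Finally, if $d_i=1$, then $-\sigma_i(x)\zeta^\top x=A_i(0)\le\varphi_i(0)=0$. □

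## Appendix C. Proof of Corollary 2

Here constants may depend on all the data. We use the classical quadratic sup-convolution [16].

Let $H$ be the Hölder constant of $\kappa$. For $M\ge1$, put

$$
e_M=\sup_{t\ge0}\big(Ht^\lambda-Mt^2/2\big)=O(M^{-\lambda/(2-\lambda)}),
$$

$$
\hat\kappa(x)=\max\Big\{c_{\rm l},\ \sup_{\|y\|=1}\Big[\kappa(y)-e_M-M\Big(1-\frac{y^\top x}{\|x\|}\Big)\Big]\Big\}.
$$

For unit vectors, $1-y^\top x=\|y-x\|^2/2$. Hence $\kappa-e_M\le\hat\kappa\le\kappa$.

The proof of Lemma 4 gives a constant $C$, independent of $y$, such that all the functions $(C+y^\top x/\|x\|)\sigma_i(x)^{d_i}$ are convex. Suprema preserve convexity, so $\Gamma(\hat\kappa)=O(M)$. Thus $\Delta(r)=O(r^{-\lambda/(2-\lambda)})$ as $r\to\infty$. Since $\ell\sim|\log(1-p)|/\log K$, Theorem 3 gives the upper bound.

For optimality, take identical normal rows, $\Sigma=I$, $Q=\mathbb R^2$, $c_{\rm l}=1/2$ and

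$$
\kappa(x)=1-\tfrac12\big(|x_2|/\|x\|\big)^\lambda.
$$

Let $\hat\kappa$ be admissible for $\Delta(r)$. For $0<t\le1$, convexity of (7) between the points $(1,\pm t)$ gives

$$
r-1+\hat\kappa(1,0)\le r(1+t^2)-\tfrac12t^\lambda.
$$

Since $\kappa(1,0)=1$, we obtain $\Delta(r)\ge\frac12t^\lambda-rt^2$. For $r\ge1$, the choice $t=(4r)^{-1/(2-\lambda)}$ yields

$$
\Delta(r)\ge\tfrac14(4r)^{-\lambda/(2-\lambda)}.
$$

The lower bound of Theorem 3 completes the proof. □

## References

[1] Kataoka S. A stochastic programming model. Econometrica 1963;31:181–96.

[2] Prékopa A. Stochastic programming. Dordrecht: Kluwer; 1995.

[3] Henrion R, Strugarek C. Convexity of chance constraints with independent random variables. Comput Optim Appl 2008;41(2):263–76.

[4] Henrion R, Strugarek C. Convexity of chance constraints with dependent random variables: the use of copulae. In: Stochastic optimization methods in finance and energy. Springer; 2011, p. 427–39.

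[5] van Ackooij W. Eventual convexity of chance constrained feasible sets. Optimization 2015;64(5):1263–84.

[6] Cheng J, Houda M, Lisser A. Second-order cone programming approach for elliptically distributed joint probabilistic constraints with dependent rows. Technical report, Optimization Online; 2014.

[7] van Ackooij W, Malick J. Eventual convexity of probability constraints with elliptical distributions. Math Program 2019;175:1–27.

[8] Laguel Y, van Ackooij W, Malick J, Matiussi Ramalho G. On the convexity of level-sets of probability functions. arXiv:2102.04052; 2021.

[9] Minoux M, Zorgati R. Convexity of Gaussian chance constraints and of related probability maximization problems. Comput Statist 2016;31(1):387–408.

[10] Zhang H, Lisser A. Eventual convexity for separable chance constraints with skewed generalized hyperbolic random variables. arXiv:2609.15403; 2026.

[11] Nguyen HN, Lisser A, Liu J. Convexity of linear joint chance constrained optimization with elliptically distributed dependent rows. Results Control Optim 2023;12:100285.

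[12] Zhang H, Lisser A. Convexity of chance constraints for elliptical and skewed distributions with copula structures dependent on decision variables. arXiv:2503.24153; 2025.

[13] Fang K-T, Kotz S, Ng KW. Symmetric multivariate and related distributions. Chapman and Hall; 1990.

[14] Cannarsa P, Sinestrari C. Semiconcave functions, Hamilton–Jacobi equations, and optimal control. Birkhäuser; 2004.

[15] Nelsen RB. An introduction to copulas. 2nd ed. Springer; 2006.

[16] Lasry J-M, Lions P-L. A remark on regularization in Hilbert spaces. Israel J Math 1986;55:257–66.
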